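# Dimension-Free and Optimal Regret for Cost-Aware Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cost-aware multi-objective bandit, each evaluation of one of $K$ configurations returns $D$ rewards and spends a random cost in $[\lambda,1]$ from a budget $B$. Xue et al. (2026) bounded the hypervolume regret by $O(\sum_i C_{\lambda,H}^2\log B/\Delta_i)$, where $C_{\lambda,H}=4D/\lambda+4/\lambda^2$ and $\Delta_i$ is an efficiency gap. We give an algorithm whose finite-budget guarantee involves only $\log(B/\lambda)$, a divergence of each configuration from optimality, and a universal constant. The algorithm attains the exact optimal asymptotic constant, and its bound keeps that constant even when $D=B^{o(1)}$. In terms of gaps, it reduces $C_{\lambda,H}^2$ to $C_{\lambda,H}$ in the standard regret, which is best possible. The main tool is a new deviation inequality for the empirical likelihood of hypervolume per cost, with leading constant one and no dependence on $D$. A capped variant keeps the asymptotic constant and is minimax optimal in $K$, $D$, $\lambda$ and $B$ simultaneously.

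## 1 Introduction

Configurations of a large language model are judged on many criteria, and each trial consumes an amount of money or tokens that is known only afterwards. The number of criteria can be large, for instance when every item of a grading rubric is scored separately. An evaluation policy should therefore spend little on poor configurations, however many criteria there are.

Xue et al. (2026) modeled this task as a budgeted bandit in which a configuration is valued by its hypervolume per unit cost. Their algorithm CoHV-UCB combines one confidence interval per objective with one for the cost. Their Theorem 1 shows that a suboptimal configuration $i$ is evaluated $O(C_{\lambda,H}^2\log B/\Delta_i^2)$ times in expectation.

This guarantee has three limitations. **(a)** It grows like $D^2$ and $\lambda^{-4}$, and no lower bound accompanies it. **(b)** Hypervolume is a product of $D$ means, so $\Delta_i$ can be exponentially small even when configuration $i$ is plainly inferior. **(c)** It does not identify the best coefficient of $\log B$. The usual remedy is an empirical likelihood index. However, the usual calibration of that index adds a term of order $D\log n$ to the threshold after $n$ samples, which dominates once $D$ exceeds $\log B$.

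We show that this term is unnecessary for hypervolume, and remove all three limitations.

- We prove a finite-budget bound with no explicit dependence on $D$, and a second bound with the exact leading constant (Theorem 1). The gap-dependent coefficient falls from $C_{\lambda,H}^2$ to $C_{\lambda,H}/\lambda$ for efficiency regret and to $C_{\lambda,H}$ for standard regret (Corollary 1).
- We prove a dimension-free deviation inequality for the empirical likelihood statistic, under arbitrary dependence among the objectives and the cost (Theorem 2). This is the main technical contribution.
- We show that capping the index gives standard regret $O(\min\{B/\lambda,\sqrt{C_{\lambda,H}KB}\})$ while preserving the asymptotic constant (Theorem 3). Lower bounds match this rate, the asymptotic constant and both gap-dependent coefficients (Theorem 4).

## 2 Related Work

We draw on three lines of research.

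**Budgeted Bandits.** Ding et al. (2013) proved logarithmic regret for scalar rewards and random costs. Cayci et al. (2020) gave information lower bounds and variance-dependent upper bounds. For $D=1$ and known second moments, their leading term already has the cost dependence of our Corollary 1. Luedtke et al. (2019) obtained exact constants for scalar rewards with known costs and a per-round budget.

**Multi-Objective Bandits.** The closest work is Xue et al. (2026), and we know of no later improvement in their model. Gutowski et al. (2026) and Shi (2026) study the hypervolume of sets of arms. Products of means also arise as Nash welfare, with unit costs and mixed strategies (Hossain et al., 2021). There, Jones et al. (2023) obtained a $\sqrt D$ dependence in worst-case regret, up to logarithms, and a smaller leading term at an additive price of order $D^2K$. Our worst-case lower bounds use perfectly correlated objectives and say nothing about independent ones.

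**Empirical Likelihood in Bandits.** The form of the optimal constant is due to Burnetas and Katehakis (1996). Our index adapts empirical KL-UCB (Cappé et al., 2013) and uses duality as in Honda and Takemura (2010). Agrawal et al. (2021a,b) calibrate such statistics by mixtures, paying a logarithm per dual variable. They also treat a nonconvex constraint as a one-parameter family of convex ones, as we do. Ryu and Wornell (2024) use portfolio mixtures for mean vectors, and Ming et al. (2026) remove the penalty for a scalar mean.

Our dual problem has $D+1$ variables. To avoid paying for them, we use PAC-Bayesian perturbation in the spirit of Catoni and Giulini (2017), with a prior matched to the curvature of the product. Combining a likelihood index with a minimax index (Audibert and Bubeck, 2009) follows Garivier et al. (2022). Bonuses that grow polynomially with the horizon appear in Simchi-Levi et al. (2022).

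## 3 Preliminaries

An outcome is a pair $z=(x,c)\in\mathcal Z=[0,1]^D\times[\lambda,1]$, where $0<\lambda\le1$. The best outcome is $z^\circ=(\mathbf 1,\lambda)$. For a law $P$ on $\mathcal Z$, write $P(f)=\int f\,dP$ and
$$\mu_d(P)=P(x_d),\qquad H(P)=\prod_{d=1}^D\mu_d(P),\qquad \nu(P)=\frac{H(P)}{P(c)}\le\frac1\lambda .$$
Configuration (arm) $i\in[K]$ produces i.i.d. outcomes from an arbitrary unknown law $P_i$. Set
$$H_i=H(P_i),\quad \mu_i^c=P_i(c),\quad \nu_i=\nu(P_i),\quad \nu^\star=\max_i\nu_i,\quad \Delta_i=\nu^\star-\nu_i,$$
and fix an optimal arm $i^\star$. We assume $K\ge2$ and $B\ge1$. Let
$$T=\lceil B/\lambda\rceil+1,\qquad V=D+1/\lambda,\qquad\text{so that } C_{\lambda,H}=4V/\lambda .$$
The letter $C$ denotes a universal constant that may change between occurrences.

### 3.1 Budgeted Online Selection

Let $i_t$ be the arm chosen in round $t$. Let $\tau\le T$ be the first round in which the cumulative cost exceeds $B$. The efficiency regret and standard regret of Xue et al. (2026) are
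$$R_B^{\rm HV}=\sum_{t<\tau}\Delta_{i_t},\qquad R_B^{\rm std}=R_B^\star-\sum_{t<\tau}H_{i_t},$$
where $R_B^\star$ is the largest expected value of $\sum_{t<\tau}H_{i_t}$ over policies that know the instance. We write $n_i(B)$ for the number of pulls of arm $i$ in rounds $t\le\tau$.

### 3.2 Information Complexity

For $0<\alpha<1$, let $\mathrm{KL}_\alpha(P,Q)=\frac1{\alpha-1}\log\int(dP)^\alpha(dQ)^{1-\alpha}$ be the Rényi divergence, and let $\mathrm{KL}_1=\mathrm{KL}$. Define
$$\mathcal K_\alpha(P,v)=\inf\{\mathrm{KL}_\alpha(P,Q):\nu(Q)\ge v\},$$
where $Q$ ranges over all laws on $\mathcal Z$. The difficulty of a suboptimal arm is measured by
$$\mathcal I_i=\mathcal K_1(P_i,\nu^\star),\qquad \mathcal J_i=\mathcal K_{1/2}(P_i,\nu^\star)\le\mathcal I_i .$$
These are its Kullback–Leibler and Hellinger-type divergences from the laws that would make it optimal.

## 4 Algorithms

We describe a likelihood index first, and then a cap that controls the worst case.

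### 4.1 Cost-Aware Hypervolume KL-UCB

Let $\widehat P_{i,n}$ be the empirical law of the first $n$ outcomes of arm $i$. Its index is the largest efficiency compatible with these outcomes:
$$I_{i,n}=\max\{\nu(Q):n\,\mathrm{KL}(\widehat P_{i,n},Q)\le\beta_n\},$$
$$\beta_n=\min\left\{\log T+(D+3)\log(n+1),\ \min_{0<\varepsilon<1}\frac{\log T+5\log(n+1)+2^{10}\varepsilon^{-3}}{1-\varepsilon}\right\}.$$
The first threshold is classical and is included because it is smaller for small $D$. All our bounds come from the second.

Moving mass from unobserved points to $z^\circ$ neither lowers $\nu(Q)$ nor raises the divergence. Hence the problems defining $I_{i,n}$ and $\mathcal K_1(\widehat P_{i,n},v)$ reduce to a finite simplex, and their optima are attained. In particular, $I_{i,n}\ge v$ if and only if $n\mathcal K_1(\widehat P_{i,n},v)\le\beta_n$.

> **Algorithm 1: CoHV-KL.** Input: $B,K,D,\lambda$.
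> 1. Give every unpulled arm the index $+\infty$.
> 2. While the cumulative cost is at most $B$, pull an arm of largest index.
> 3. After the $n$-th pull of arm $i$, set its index to $I_{i,n}$.

**Theorem 1 (Evaluation counts of CoHV-KL).** *For all $K,D,\lambda,B$, every instance, and every arm with $\Delta_i>0$, the following hold.*

*(a) We have*
$$\mathbb E[n_i(B)]\le2+\frac{C\log T}{\mathcal J_i},\qquad\text{and}\qquad \mathcal J_i\ge\frac{\mu_i^c\Delta_i^2}{8\nu^\star(D+\nu^\star)}.$$

*(b) If $\nu^\star<1/\lambda$, then*
$$\mathbb E[n_i(B)]\le2+\frac{\log T+C\big(\Gamma_i^{1/4}\log^{3/4}T+\Gamma_i\big)}{\mathcal I_i},$$
*where*
$$\Gamma_i=\log\frac{V}{(1-\lambda\nu^\star)(1\wedge\mathcal I_i)}\cdot\log\frac{2\log(e/\lambda)}{1\wedge\mathcal I_i}.$$

The condition in (b) excludes only an arm that returns $z^\circ$ with probability one. Suppose $\lambda$ is fixed, and $\mathcal I_i$ and $1-\lambda\nu^\star$ stay bounded away from zero. Then the numerator in (b) is $(1+o(1))\log B$ for every $D=B^{o(1)}$.

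The counts translate into both notions of regret. All sums below run over arms with $\Delta_i>0$.

**Corollary 1 (Regret of CoHV-KL).** *For every budget,*
$$\mathbb E[R_B^{\rm HV}]\le C\sum_i\frac{C_{\lambda,H}\log T}{\lambda\Delta_i},\qquad \mathbb E[R_B^{\rm std}]\le2\nu^\star+C\sum_i\frac{C_{\lambda,H}\log T}{\Delta_i}.$$
*For each fixed instance with $\nu^\star<1/\lambda$,*
$$\limsup_{B\to\infty}\frac{\mathbb E[R_B^{\rm HV}]}{\log B}\le\sum_i\frac{\Delta_i}{\mathcal I_i},\qquad \limsup_{B\to\infty}\frac{\mathbb E[R_B^{\rm std}]}{\log B}\le\sum_i\frac{\mu_i^c\Delta_i}{\mathcal I_i}.\tag{1}$$

The second threshold in $\beta_n$ is valid because of the following inequality.

**Theorem 2 (Dimension-free deviation inequality).** *Let $\widehat P_n$ be the empirical law of $n$ independent draws from any law $P$ on $\mathcal Z$. For all $\xi>0$ and $0<\varepsilon<1$,*
$$\Pr\Big((1-\varepsilon)\,n\,\mathcal K_1\big(\widehat P_n,\nu(P)\big)>\xi+3\log n+2^{10}\varepsilon^{-3}\Big)\le e^{-\xi}.$$

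The statistic is bounded by the log-wealth of a bet with one weight per objective. Because the constraint on the product is curved, tuning these weights to the data lowers the mean of the bet. Under a Gamma prior, the relative entropy needed to select the tuned weights is exactly proportional to this loss. The loss therefore pays for the tuning, whatever the value of $D$.

### 4.2 A Cost-Aware Cap

Let $S_{i,n}$ be the total cost of the first $n$ pulls of arm $i$. Put $A=\sqrt D+\lambda^{-1/2}$ and define
$$U_{i,n}=\Big(\sqrt{\nu(\widehat P_{i,n})}+A\,\rho(S_{i,n})\Big)^2,\qquad \rho(s)=(B/K)^{1/4}s^{-3/4}.$$
The bonus decreases with the budget spent on the arm.

> **Algorithm 2: Capped CoHV-KL.** Run Algorithm 1 with $\min\{I_{i,n},U_{i,n}\}$ in place of $I_{i,n}$.

**Theorem 3 (Regret of Capped CoHV-KL).** *Let $\Psi=\min\{B/\lambda,\sqrt{VKB/\lambda}\}$. On every instance,*
$$\mathbb E[R_B^{\rm std}]\le C\Psi,\qquad \mathbb E[R_B^{\rm HV}]\le C\Psi/\lambda .$$
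*The algorithm also satisfies (1) on each fixed instance with $\nu^\star<1/\lambda$.*

## 5 Lower Bounds and an Example

Fix $K,D,\lambda$. A policy, which may know $B$, is *consistent* if $\mathbb E[n_j(B)]=o(B^\varepsilon)$ for every instance, every suboptimal arm $j$ and every $\varepsilon>0$.

**Theorem 4 (Lower bounds).** *For all $K\ge2$, $D\ge1$ and $0<\lambda\le1$, the following hold.*

*(a) If $\nu^\star<1/\lambda$ and $\Delta_i>0$, every consistent policy has $\liminf_{B\to\infty}\mathbb E[n_i(B)]/\log B\ge1/\mathcal I_i$. Thus both constants in (1) are optimal.*

*(b) There are instances with $\nu^\star<1/\lambda$ and arbitrarily small gaps in which each of $K-1$ suboptimal arms satisfies*
$$\frac{\Delta_i}{\mathcal I_i}\ge\frac{C_{\lambda,H}}{2304\,\lambda\Delta_i},\qquad \frac{\mu_i^c\Delta_i}{\mathcal I_i}\ge\frac{C_{\lambda,H}}{2304\,\Delta_i}.$$

*(c) If $B$ exceeds a universal constant, every policy has $\mathbb E[R_B^{\rm std}]\ge\Psi/C$ and $\mathbb E[R_B^{\rm HV}]\ge\Psi/(C\lambda)$ on some instance.*

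**Example.** Take unit costs and two arms. Every objective has mean $0.5$ on arm 1 and $0.4$ on arm 2, with arbitrary dependence.

Since $\Delta_2<2^{-D}$, the bound of Xue et al. (2026) on $\mathbb E[n_2(B)]$ exceeds $D^24^D\log T$. The classical threshold alone cannot rule out arm 2 during its first $D$ pulls, because $\frac12\widehat P_{2,n}+\frac12\delta_{z^\circ}$ remains feasible.

By the AM–GM inequality, any law with hypervolume at least $2^{-D}$ gives $D^{-1}\sum_dx_d$ a mean of at least $0.5$. Lemma 2 below then gives $\mathcal J_2\ge0.01$. Theorem 1(a) therefore yields $\mathbb E[n_2(B)]\le C\log T$ for every $D$.

## 6 Conclusion and Future Work

We determined the optimal asymptotic constant, the optimal gap-dependent coefficients and the minimax rate for budgeted hypervolume regret. We also showed that the likelihood index can be calibrated independently of the number of objectives.

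Three questions remain. First, our numerical constants are large, and we have not tested the algorithms empirically. Second, Theorem 1 is proved for the uncapped index, and it would be useful to have its finite-budget bounds and the minimax rate from one algorithm. Third, we have not addressed the separate Pareto identification problem of Xue et al. (2026).

## References

- Agrawal, S., Juneja, S., Koolen, W. (2021a). Regret minimization in heavy-tailed bandits. COLT.
- Agrawal, S., Koolen, W., Juneja, S. (2021b). Optimal best-arm identification methods for tail-risk measures. NeurIPS.
- Audibert, J.-Y., Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. COLT.
- Burnetas, A., Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*
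- Catoni, O., Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- Cayci, S., Eryilmaz, A., Srikant, R. (2020). Budget-constrained bandits over general cost and reward distributions. AISTATS.
- Cover, T., Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Trans. Inf. Theory.*
- Ding, W., Qin, T., Zhang, X.-D., Liu, T.-Y. (2013). Multi-armed bandit with budget constraint and variable costs. AAAI.
- Garivier, A., Hadiji, H., Ménard, P., Stoltz, G. (2022). KL-UCB-Switch. *JMLR.*
- Gutowski, N., Chhel, F., Letard, A., Lamprier, S. (2026). Top-$k$ Pareto bandits. arXiv:2607.26273.
- Honda, J., Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. COLT.
- Hossain, S., Micha, E., Shah, N. (2021). Fair algorithms for multi-agent multi-armed bandits. NeurIPS.
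- Jones, M., Nguyen, H., Nguyen, T. (2023). An efficient algorithm for fair multi-agent multi-armed bandit with low regret. AAAI.
- Larsson, M., Ramdas, A., Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*
- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms.* Cambridge University Press.
- Luedtke, A., Kaufmann, E., Chambaz, A. (2019). Asymptotically optimal algorithms for budgeted multiple play bandits. *Mach. Learn.*
- Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
- Ryu, J., Wornell, G. (2024). Gambling-based confidence sequences for bounded random vectors. arXiv:2402.03683.
- Shi, M. (2026). Probe-then-commit multi-objective bandits. arXiv:2602.03175.
- Simchi-Levi, D., Zheng, Z., Zhu, F. (2022). A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS.
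- van Erven, T., Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory.*
- Xue, B., Hong, Z., Li, J., Wan, Y., Cheng, J., Qiu, S. (2026). Cost-aware multi-objective bandits: Theory and application to budgeted LLM configuration evaluation. arXiv:2608.04333.

## Appendix A: Proof of Theorem 1

We draw an infinite i.i.d. sequence for each arm in advance. We use three standard facts (van Erven and Harremoës, 2014):

- $\mathrm{KL}_\alpha$ is nondecreasing in $\alpha$ and does not increase under Markov kernels.
- If $Q'\ge e^{-t}Q$, then $\mathrm{KL}_\alpha(P,Q')\le\mathrm{KL}_\alpha(P,Q)+t$.
- The variational inequality $P(f)\le\mathrm{KL}(P,Q)+\log Q(e^f)$ holds.

**Lemma 1 (Mixing with the best outcome).** *Let $\nu(Q)>0$, $t\ge0$ and $Q^t=e^{-t}Q+(1-e^{-t})\delta_{z^\circ}$. Then*
$$1/\nu(Q^t)-\lambda\le e^{-t}\big(1/\nu(Q)-\lambda\big).$$
*Consequently, if $v,v'>0$ and $1/v'-\lambda\le e^t(1/v-\lambda)$, then $\mathcal K_\alpha(P,v')\ge\mathcal K_\alpha(P,v)-t$.*

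**Proof.** The inverse efficiency of $sQ+(1-s)\delta_{z^\circ}$ is
$$\big(\lambda+s(Q(c)-\lambda)\big)\prod_d\big(1-s(1-\mu_d(Q))\big)^{-1}.$$
The factors are nonnegative, nondecreasing and convex in $s\in[0,1]$, so their product is convex. It equals $\lambda$ at $s=0$, which proves the first claim. For the second, replace any $Q$ with $\nu(Q)\ge v'$ by $Q^t$. ∎

**Lemma 2 (Angular continuity).** *Let $\omega(p)=\arccos\sqrt p$ and $\delta_f=|\omega(P(f))-\omega(Q(f))|$ for $f:\mathcal Z\to[0,1]$. Then $(P(f)-Q(f))^2\le\delta_f^2\le\mathrm{KL}_{1/2}(P,Q)$. Moreover, with $W(P,Q)^2=\max\{\delta_c^2,\,D^{-1}\sum_d\delta_{x_d}^2\}$,*
$$\sqrt{P(c)}\,\big|\sqrt{\nu(Q)}-\sqrt{\nu(P)}\big|\le\big(\sqrt D+\sqrt{\nu(Q)}\big)W(P,Q).$$

**Proof.** We have $|\omega'|\ge1$. Mapping $z$ to a Bernoulli variable of mean $f(z)$ gives $\mathrm{KL}_{1/2}(P,Q)\ge-2\log\cos\delta_f\ge\delta_f^2$.

The squared gradient norm of $\prod_d\cos\omega_d$ is $\sum_d\sin^2\omega_d\prod_{j\ne d}\cos^2\omega_j\le1$. Hence $|\sqrt{H(Q)}-\sqrt{H(P)}|\le\sqrt D\,W$. Also $|\sqrt{P(c)}-\sqrt{Q(c)}|\le W$. The claim follows from the identity
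$$\sqrt{P(c)\nu(Q)}-\sqrt{H(P)}=\sqrt{\nu(Q)}\big(\sqrt{P(c)}-\sqrt{Q(c)}\big)+\sqrt{H(Q)}-\sqrt{H(P)}.\qquad∎$$

The next lemma is a form of Rényi projection duality (cf. Larsson et al., 2025). We prove the version we need.

**Lemma 3 (Testing a convex cell).** *Let $0<h<1$, $\bar c>\lambda$ and $\mathcal C=\{Q:H(Q)\ge h,\ Q(c)\le\bar c\}$. Let $0<\alpha<1$ and $\gamma=(1-\alpha)/\alpha$. For every $P$ there is a bounded $g\ge0$ such that $Q(g)\le1$ on $\mathcal C$ and*
$$P(g^{-\gamma})\le\exp\Big(-\gamma\inf_{Q\in\mathcal C}\mathrm{KL}_\alpha(P,Q)\Big).$$

**Proof.** Put $y(z)=(\mathbf 1-x,c-\lambda)$. Then $Q\in\mathcal C$ exactly when $Q(y)$ lies in
$$\mathcal Y=\Big\{y\in[0,1]^D\times[0,\bar c-\lambda]:\prod_{d\le D}(1-y_d)\ge h\Big\}.$$
This set is compact, convex and downward closed in the nonnegative orthant. It contains a positive multiple of each basis vector.

Let $\mathcal G$ consist of the functions $\theta_0+\theta\cdot y(z)$ with nonnegative coefficients such that $\theta_0+\theta\cdot y\le1$ on $\mathcal Y$. The coefficients form a compact convex set. By Fatou's lemma, some $g\in\mathcal G$ minimizes $P(g^{-\gamma})$. Call the minimum $\Theta\in(0,1]$.

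Differentiating toward any $g'\in\mathcal G$ gives $P(g'g^{-\gamma-1})\le\Theta$. Monotone convergence of the difference quotients justifies the differentiation.

Taking $g'=1$ shows that $Q_0=g^{-\gamma-1}P/\Theta$ has mass at most one. Taking $g'=\theta\cdot y$ shows that $Q_0(y)\in\mathcal Y$, since any nonnegative vector outside $\mathcal Y$ is separated from it by such a $\theta$. Placing the missing mass at $z^\circ$ gives a law $Q\in\mathcal C$ with $\int(dP)^\alpha(dQ)^{1-\alpha}\ge\Theta^\alpha$. Thus $\mathrm{KL}_\alpha(P,Q)\le-\gamma^{-1}\log\Theta$. ∎

**Proof of Theorem 1.**

**Step 1: Optimism.** Let $\mathcal E$ be the event that $I_{i^\star,n}\ge\nu^\star$ for all $n$. For each $n$, take $\xi=\log T+2\log(n+1)$. Apply Theorem 2 or the classical bound (7), according to which threshold in $\beta_n$ is smaller. Both are proved in Appendix C. A union bound gives $\Pr(\mathcal E^c)\le1/T$. Since $n_i(B)\le T$,
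$$\mathbb E[n_i(B)]\le2+\sum_{n\ge1}\Pr(I_{i,n}\ge\nu^\star).\tag{2}$$

**Step 2: A tail bound for a suboptimal index.** Fix $\nu_i<v\le1/\lambda$, $\alpha\in[1/2,1)$, $\varepsilon\in(0,1/4]$ and a finite $\kappa$ with $0<\kappa\le\mathcal K_\alpha(P_i,v)$. Put $t=\varepsilon(1\wedge\kappa)$ and $\gamma=(1-\alpha)/\alpha$. We claim that
$$\Pr(I_{i,n}\ge v)\le\frac{3\log(e/\lambda)}{t}\exp\big(\gamma\beta_n-\gamma n(\kappa-t)\big).\tag{3}$$

If $v=1/\lambda$, the only feasible law is $\delta_{z^\circ}$. The probability then equals $P_i(\{z^\circ\})^n=e^{-\gamma n\mathcal K_\alpha(P_i,v)}$, and (3) holds.

Otherwise, let $q=1+t(1-\lambda v)$ and $r=\max\{\lambda,\lambda v\}$. A law with efficiency at least $v$ has mean cost at most $\lambda/r$. It therefore belongs to one of the cells
$$\mathcal C_j=\{Q:H(Q)\ge v\lambda q^{j-1},\ Q(c)\le\lambda q^j\},\qquad 1\le j\le J=1\vee\left\lceil\frac{\log(1/r)}{\log q}\right\rceil .$$
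The inequalities $\log q\ge t(1-r)/2$ and $\log(1/r)\le(1-r)\log(e/r)$ give $J\le3\log(e/\lambda)/t$.

Every cell satisfies the hypotheses of Lemma 3. Its laws have efficiency at least $v/q$, and $q/v-\lambda=(1+t)(1/v-\lambda)$. Lemmas 1 and 3 thus provide functions $g_j$ with $Q(g_j)\le1$ on $\mathcal C_j$ and $P_i(g_j^{-\gamma})\le e^{-\gamma(\kappa-t)}$.

If $I_{i,n}\ge v$, the variational inequality gives $n\widehat P_{i,n}(\log g_j)\le\beta_n$ for some $j$. Markov's inequality and a union bound prove (3).

**Step 3: Summing over sample sizes.** We have $5\log(n+1)\le5\log(5/t)+tn$ and $t\le\varepsilon\kappa$. Hence
$$\beta_n-n(\kappa-t)\le\frac{\log T+2^{10}\varepsilon^{-3}+5\log(5/t)-(1-3\varepsilon)\kappa n}{1-\varepsilon}.$$
Truncate (3) at one and bound the sum by an integral. Using $5+1/\gamma\le3/(1-\alpha)$, we obtain
$$\sum_{n\ge1}\Pr(I_{i,n}\ge v)\le\frac{\log T+2^{10}\varepsilon^{-3}+\frac3{1-\alpha}\log\frac{9\log(e/\lambda)}{\varepsilon(1\wedge\kappa)}}{(1-3\varepsilon)\kappa}.\tag{4}$$

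**Step 4: Part (a).** The function $s\mapsto(s-\sqrt{\nu_i})/(\sqrt D+s)$ is increasing. Lemma 2 therefore gives
$$\mathcal J_i\ge\frac{\mu_i^c(\sqrt{\nu^\star}-\sqrt{\nu_i})^2}{(\sqrt D+\sqrt{\nu^\star})^2}\ge\frac{\mu_i^c\Delta_i^2}{8\nu^\star(D+\nu^\star)}.$$
If $\mathcal J_i<1/T$, the count bound follows from $n_i(B)\le T$. Otherwise, use (2) and (4) with $v=\nu^\star$, $\alpha=1/2$, $\varepsilon=1/4$ and $\kappa\uparrow\mathcal J_i$. The numerator is at most $C\log T$, because $1/\lambda\le T$.

**Step 5: Part (b).** Fix $\nu_i<v<1/\lambda$ and let $\kappa_0=\mathcal K_1(P_i,v)$. This is positive by Lemma 2, and finite by Lemma 1 applied to $\frac12P_i+\frac12\delta_{z^\circ}$. For $0<\varepsilon\le1/12$, set
$$t=\varepsilon(1\wedge\kappa_0),\qquad r=\frac{t(1-\lambda v)}{2V},\qquad \Lambda=1+\tfrac12\log\frac1r,\qquad 1-\alpha=\theta=\frac\varepsilon\Lambda .$$

Given $Q$ with $\nu(Q)\ge v$, let $Q'=(1-r)Q^t+rP_i$. Lemma 1 and $1-e^{-t}\ge t/2$ give $\nu(Q^t)\ge v/(1-rV)$. Therefore
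$$\nu(Q')\ge\frac{1-rD}{1+r/\lambda}\,\nu(Q^t)\ge v .$$
Also $Q'\ge e^{-2t}Q$, and $Y=\log(dP_i/dQ')\le\log(1/r)$.

Let $\psi(y)=e^{-y}-1+y$. Then $\psi(\theta y)\le\theta^2\Lambda\psi(y)$ for all $y\le\log(1/r)$. For $y\le0$, this follows from the power series. For $y\ge0$, it follows from $y^2/(2+y)\le\psi(y)\le y^2/2$.

Since $P_i(e^{-Y})\le1$, we have $P_i(\psi(Y))\le\mathrm{KL}(P_i,Q')$. Consequently,
$$1-\theta\,\mathrm{KL}_\alpha(P_i,Q')\le P_i(e^{-\theta Y})\le1-\theta(1-\varepsilon)\mathrm{KL}(P_i,Q').$$
It follows that $\mathcal K_\alpha(P_i,v)\ge(1-\varepsilon)\kappa_0-2t\ge(1-3\varepsilon)\kappa_0$.

Apply (4) with $\kappa=(1-3\varepsilon)\kappa_0$. Let $\Gamma$ be $\Gamma_i$ with $(v,\kappa_0)$ in place of $(\nu^\star,\mathcal I_i)$. Both factors of $\Gamma$ are at least $\log2$, so
$$\sum_{n\ge1}\Pr(I_{i,n}\ge v)\le\frac{\log T+C\Gamma\varepsilon^{-3}}{(1-6\varepsilon)\kappa_0}.\tag{5}$$
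Take $v=\nu^\star$ and $\varepsilon=\min\{1/12,(\Gamma/\log T)^{1/4}\}$, and substitute in (2). ∎

## Appendix B: Proof of Corollary 1

Let $c_t$ be the cost in round $t$. Both $i_t$ and the event $\{t\le\tau\}$ are determined before $c_t$ is drawn. Hence, for any policy,
$$\mathcal R_B:=\sum_i\mu_i^c\Delta_i\,\mathbb E[n_i(B)]=\mathbb E\sum_{t\le\tau}c_t\Delta_{i_t},\qquad \mathbb E\sum_{t\le\tau}H_{i_t}=\nu^\star\,\mathbb E\sum_{t\le\tau}c_t-\mathcal R_B .$$
The total cost lies in $(B,B+1]$, and $H_{i_\tau}\le\nu^\star$. So the expected hypervolume collected before $\tau$ is within $\nu^\star$ of $\nu^\star B-\mathcal R_B$. In particular, $|R_B^\star-\nu^\star B|\le\nu^\star$. Thus every policy satisfies
$$\big|\mathbb E[R_B^{\rm std}]-\mathcal R_B\big|\le2\nu^\star,\qquad 0\le\sum_i\Delta_i\mathbb E[n_i(B)]-\mathbb E[R_B^{\rm HV}]\le\nu^\star.\tag{6}$$

Since $\mu_i^c\Delta_i^2\le(\nu^\star)^2$, Theorem 1(a) gives
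$$\mathbb E[n_i(B)]\le\frac{C\nu^\star(D+\nu^\star)\log T}{\mu_i^c\Delta_i^2}.$$
The finite-budget claims follow from (6), $\nu^\star(D+\nu^\star)\le C_{\lambda,H}/4$ and $\mu_i^c\ge\lambda$. Theorem 1(b) and (6) give (1). ∎

## Appendix C: Proof of Theorem 2

Write $\mu_d=\mu_d(P)$, $\bar c=P(c)$, $h=H(P)$ and $\widehat{\mathcal K}=\mathcal K_1(\widehat P_n,\nu(P))$. The sample is $z_s=(x_s,c_s)$ for $s\le n$. If $h=0$, then $\widehat{\mathcal K}=0$, so assume $h>0$. Let $\phi(u)=u-1-\log u\ge0$.

**Step 1: A dual representation.** Fix an integer $M\ge0$ and put $N=n+M$. For weights $q_1,\dots,q_n>0$, let
$$Q=\sum_sq_s\delta_{z_s}+\Big(1-\sum_sq_s\Big)\delta_{z^\circ},\qquad m_d=\mu_d(Q).$$
Choose the weights to maximize $\sum_s\log q_s$ subject to
$$\sum_sq_s\le n/N,\qquad \sum_d\log m_d\ge\log h,\qquad Q(c)\le\bar c .$$

If $h=1$, the second constraint is almost surely vacuous. The same holds for the third if $\bar c=\lambda$. We give vacuous constraints multiplier zero. The others hold strictly for small weights, so the KKT conditions apply to this concave program. They give $1/q_s=f(z_s)$, where
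$$f(z)=\alpha_0+\alpha_1\sum_d\frac{1-x_d}{m_d}+\alpha_2(c-\lambda),\qquad \alpha_0,\alpha_1,\alpha_2\ge0 .$$

If $\alpha_0>0$, then $\sum_sq_s=n/N$, and $\sum_sq_sf(z_s)=n$ forces $\alpha_0\le N$. In all cases, $Q(f)=n+\alpha_0(1-\sum_sq_s)\le N$.

Let $g_0=1+(f-Q(f))/N$, so that $g_0\ge f/N\ge0$. By complementary slackness,
$$g_0(z)=1+a_0\sum_d(1-x_d/m_d)+b_0(c-\bar c),\qquad a_0,b_0\ge0,$$
and $\prod_dm_d=h$ if $a_0>0$. We also have $1/g_0(z_s)\le Nq_s$ and $m_d\ge M/N$. Since $\nu(Q)\ge\nu(P)$, data processing gives
$$n\widehat{\mathcal K}\le\sum_s\log\frac1{nq_s}\le M+\sum_s\log g_0(z_s).$$
Put $u_d=\mu_d/m_d$. If $a_0>0$, then $\sum_d\log u_d=0$. Hence $P(g_0)=1-a_0\sum_d\phi(u_d)\le1$.

*The classical bound.* Take $M=0$. Almost surely, $g_0$ is at most a convex combination of the functions $1$, $1-x_d$ and $c-\lambda$, each normalized to have $P$-mean one. Those of mean zero are omitted.

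Following Cover and Ordentlich (1996), expand the product over $s$ and group the terms by how often each function occurs. This bounds $\prod_sg_0(z_s)$ by a convex combination of at most $(n+1)^{D+1}$ fixed averages of products, each of mean one. Markov's inequality applied to their sum gives
$$\Pr\big(n\widehat{\mathcal K}>\xi+(D+1)\log(n+1)\big)\le e^{-\xi}.\tag{7}$$

From now on, take $\eta=\varepsilon/4$ and $M=\lceil16\eta^{-3}\rceil$.

**Step 2: Rounding the two scalar coefficients.** Put $R=\sum_d(1-m_d)/m_d$ and $\ell=\log(1/h)$. If $a_0>0$, then $\ell=\sum_d\log(1/m_d)>0$, and $m_d\ge1/N$ gives $\ell\le R\le N\ell$.

Let $\sigma=(1-1/N)(1-\eta)$. Round $\sigma a_0$ up to a multiple $a$ of $1/(2N^2\ell)$. Round $\sigma b_0$ up to a multiple $b$ of $1/(2N(\bar c-\lambda))$. A zero coefficient remains zero.

Let $g_1$ be $g_0$ with coefficients $(a,b)$. Each rounding lowers the function by at most $1/(2N)$, so
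$$g_1\ge(1-1/N)\big(\eta+(1-\eta)g_0\big)\ge\max\{3\eta/4,\ g_0/2\}.\tag{8}$$
Since $g_1(z^\circ)>0$, we have $aR<1$ and $b(\bar c-\lambda)<1$. Thus $(a,b)$ lies in a deterministic grid of at most $4N^3$ pairs. By (8) and concavity of the logarithm,
$$S:=\sum_s\log g_1(z_s)\ge(1-\eta)(n\widehat{\mathcal K}-M)-1.\tag{9}$$

If $S<0$, then $(1-4\eta)n\widehat{\mathcal K}\le(1-4\eta)(M+4/3)\le16\eta^{-3}$, and the required bound holds. It remains to treat samples with $S\ge0$.

**Step 3: Bounding the loss in mean.** For $w\in(0,\infty)^D$, define
$$G_w(z)=1+a\sum_dw_d(1-x_d/\mu_d)+b(c-\bar c),\qquad\text{so that } P(G_w)=1 .$$
Then $G_u=g_1+\delta$, where
$$\delta=a\sum_d(u_d-1)=a\sum_d\phi(u_d)=1-P(g_1)\in[0,1].$$
Let $L=\sum_s\log G_u(z_s)\ge S$. Pointwise,
$$\log G_u-\log g_1\ge\delta/G_u\ge\delta(1-\log G_u).$$
Summing over the sample gives $L-S\ge\delta(n-L)$. Therefore
$$n\delta\le2L.\tag{10}$$

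**Step 4: A Gamma mixture.** For each grid pair $(a,b)$, define
$$F_w(z)=\log\big(G_w(z)\vee\tfrac\eta2\big)-\log P\big(G_w\vee\tfrac\eta2\big).$$
Let $\Pi$ make the $w_d$ independent Gamma variables of shape $k=\eta Na$ and mean one. For a fixed grid pair, neither $F_w$ nor $\Pi$ depends on the sample, and $P(e^{F_w})=1$.

By Markov's inequality and a union bound, with probability at least $1-e^{-\xi}$, every grid pair satisfies
$$\log\int\exp\Big(\sum_sF_w(z_s)\Big)d\Pi(w)\le\xi+\log(4N^3).$$
Work on this event, with the pair chosen in Step 2.

Let $\Pi'$ make the $w_d$ independent Gamma variables of shape $k$ and mean $u_d$. Then
$$\log\frac{d\Pi'}{d\Pi}(w)=k\sum_d\Big(w_d-\frac{w_d}{u_d}-\log u_d\Big).$$
By (10), $\mathrm{KL}(\Pi',\Pi)=k\sum_d\phi(u_d)=\eta N\delta\le2\eta L+\eta M$. If $a=0$, then $G_w$ does not depend on $w$, and we take $\Pi=\Pi'$ to be a fixed point mass. In either case, the variational inequality gives
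$$\sum_s\int F_w(z_s)\,d\Pi'(w)\le\xi+\log(4N^3)+2\eta L+\eta M.\tag{11}$$

**Step 5: Bounding the effect of the perturbation.** Under $\Pi'$, the difference $\zeta(z)=G_w(z)-G_u(z)$ has mean zero and variance
$$\Sigma(z)=\frac a{\eta N}\sum_d\frac{(\mu_d-x_d)^2}{m_d^2}.$$
Since $G_u\ge3\eta/4$, we have
$$\log\big(G_w\vee\tfrac\eta2\big)\ge\log G_u+\frac\zeta{G_u}-\frac{2\zeta^2}{\eta G_u},\qquad G_w\vee\tfrac\eta2\le G_w+\frac{\zeta^2}\eta .$$
For the first inequality, put $\tilde\zeta=(G_w\vee\frac\eta2)-G_u$, so that $\tilde\zeta\ge\zeta$ and $|\tilde\zeta|\le|\zeta|$. Then apply $\log(1+y)\ge y-y^2/(1+y)$ at $y=\tilde\zeta/G_u$. The second inequality follows from $(|\zeta|-\eta/4)^+\le\zeta^2/\eta$.

By (8), $1/G_u(z_s)\le2Nq_s$. Integrating the two inequalities gives
$$\sum_s\int F_w(z_s)\,d\Pi'(w)\ge L-\frac{4N}\eta\big(Q(\Sigma)+P(\Sigma)\big).\tag{12}$$

Because $x_d^2\le x_d$,
$$Q\big((\mu_d-x_d)^2\big)+P\big((\mu_d-x_d)^2\big)\le m_d(1-\mu_d)+\mu_d(1-m_d).$$
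Now use $u\le2+2\phi(u)$, $(1-m_d)/m_d\le n/M$, $aR<1$ and (10):
$$\begin{aligned}\eta N\big(Q(\Sigma)+P(\Sigma)\big)&\le a\sum_d\frac{1-\mu_d}{m_d}+a\sum_du_d\frac{1-m_d}{m_d}\\&\le(aR-\delta)+2aR+\frac{2n\delta}M\le3+\frac{4L}M .\end{aligned}\tag{13}$$

**Step 6: Combining the bounds.** Since $16/(\eta^2M)\le\eta$, inequalities (11)–(13) yield
$$(1-3\eta)L\le\xi+\log(4N^3)+\eta M+12\eta^{-2}.$$
By (9) and $L\ge S\ge0$, the left side is at least $(1-4\eta)(n\widehat{\mathcal K}-M)-1$. Using $N\le n(M+1)$ and $16\eta^{-3}\le M\le16\eta^{-3}+1$, we obtain
$$(1-4\eta)n\widehat{\mathcal K}\le\xi+3\log n+16\eta^{-3}+\big[2+\log4+3\log(M+1)-36\eta^{-2}\big].$$
The bracket is negative, because $M+1\le17\eta^{-3}$ and $\eta<1/4$. Finally, $16\eta^{-3}=2^{10}\varepsilon^{-3}$. ∎

## Appendix D: Proof of Theorem 3

By (6) and $\mu_i^c\ge\lambda$, both worst-case bounds follow from $\mathcal R_B\le C\Psi$. We always have $\mathcal R_B\le2B/\lambda$, which suffices when $B<K$. Assume therefore that $s_0:=B/K\ge1$.

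**Step 1: Estimation error in terms of cost.** Let $\bar p_n$ be the average of $n$ i.i.d. $[0,1]$ variables with mean $p$. The maximal Chernoff–Hoeffding bound states that
$$\Pr(\exists n\ge N:\bar p_n\ge q)\le e^{-N\,\mathrm{KL}(\mathrm{Ber}(q),\mathrm{Ber}(p))}\qquad(q>p),$$
and likewise for the lower tail. It follows from Ville's inequality: a nonnegative supermartingale started at one ever reaches $y$ with probability at most $1/y$. By Lemma 2,
$$\Pr\Big(\sup_{n\ge N}|\omega(\bar p_n)-\omega(p)|>y\Big)\le2e^{-Ny^2}.\tag{14}$$
The fourth moment of this supremum is thus at most $4/N^2$.

Put $X_{i,n}=|\sqrt{\nu(\widehat P_{i,n})}-\sqrt{\nu_i}|/A\le1$. Lemma 2 gives $X_{i,n}\le W(P_i,\widehat P_{i,n})/\sqrt{\mu_i^c}$. Jensen's inequality over the $D$ coordinates then gives
$$\mathbb E\sup_{n:\,n\mu_i^c\ge s}X_{i,n}^4\le8/s^2\qquad(s>0).\tag{15}$$

**Step 2: Underestimation of the optimal arm.** In this step, drop the subscript $i^\star$. Let $Z=\sup_{n\ge1}(X_n-\rho(S_n))^+\le1$.

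The process $\exp(S_n-2n\mu^c)$ is a supermartingale. Hence, except with probability $\exp(-s_0^{1/3}/2)$, no $n$ satisfies $S_n>\max\{4n\mu^c,s_0^{1/3}\}$. A positive term in $Z$ requires $\rho(S_n)<1$, that is, $S_n>s_0^{1/3}$. Outside the exceptional event, it therefore requires $S_n\le4n\mu^c$.

Consider the block $n\mu^c\in[s,2s)$ with $s=2^{-j}s_0$ and $j\ge1$. By (15) and $(X-\rho)^+\le X^4/\rho^3$, its contribution to $\mathbb E Z$ is at most
$$8s^{-2}\rho(8s)^{-3}\le C2^{-j/4}s_0^{-1/2}.$$
The range $n\mu^c\ge s_0$ contributes at most $2s_0^{-1/2}$. Summing, and adding the exceptional probability, gives $\mathbb E Z\le Cs_0^{-1/2}$.

**Step 3: Worst-case regret.** Suppose the event $\mathcal E$ of Appendix A holds, and arm $i$ is chosen after $n$ earlier pulls. Then $\sqrt{U_{i,n}}\ge\sqrt{\nu^\star}-AZ$, so
$$\Delta_i\le\frac{2A}{\sqrt\lambda}\Big(Z+X_{i,n}+\big(1\wedge\rho(S_{i,n})\big)\Big).$$
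This also holds for $n=0$ if we set $X_{i,0}=0$ and $\rho(0)=\infty$. Multiply by the cost of the pull and sum over $t\le\tau$. We bound the three resulting sums in turn.

The first has expectation at most $(B+1)\mathbb E Z\le C\sqrt{KB}$.

For the second, write $X\le s_0^{-1/2}+(X-s_0^{-1/2})^+$. The next cost of arm $i$ is independent of $X_{i,n}$. By (15), the expectation is at most
$$(B+1)s_0^{-1/2}+K\int_0^\infty\min\{2s^{-1/2},\,8s_0^{3/2}s^{-2}\}\,ds\le C\sqrt{KB}.$$

For the third, let $s_i$ be the total cost spent on arm $i$. The function $1\wedge\rho$ is nonincreasing, and each cost is at most one. By concavity and $\sum_is_i\le B+1$, the sum is at most
$$\sum_i\Big(1+\int_0^{s_i}\rho(s)\,ds\Big)=K+4s_0^{1/4}\sum_is_i^{1/4}\le C\sqrt{KB}.$$

The event $\mathcal E^c$ contributes at most $\nu^\star(B+1)/T\le1/\lambda$. Since $A^2\le2V$, we conclude that $\mathcal R_B\le C\sqrt{VKB/\lambda}$.

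**Step 4: The asymptotic constant.** Fix an instance with $\nu^\star<1/\lambda$, and let $\nu_i<v<\nu^\star$. If $U_{i^\star,n}<v$, then $\rho(S_{i^\star,n})<1$, so $n>s_0^{1/3}$. Moreover, $X_{i^\star,n}>(\sqrt{\nu^\star}-\sqrt v)/A$.

By (14), the probability that this happens for some $n$ is at most $2(D+1)\exp(-c's_0^{1/3})=o(1/T)$, where $c'>0$ does not depend on $B$. Hence
$$\mathbb E[n_i(B)]\le2+o(1)+\sum_{n\ge1}\Pr(I_{i,n}\ge v).$$
Applying (5) and letting $\varepsilon\downarrow0$ gives $\limsup_B\mathbb E[n_i(B)]/\log B\le1/\mathcal K_1(P_i,v)$. By Lemma 1, $\mathcal K_1(P_i,v)\to\mathcal I_i$ as $v\uparrow\nu^\star$. Now (6) gives (1). ∎

## Appendix E: Proof of Theorem 4

We use the standard change-of-measure method (Lattimore and Szepesvári, 2020, Chapters 14–16). Let $\mathbb P$ and $\mathbb P'$ be the laws of the history through round $\tau$ in two instances that differ only at arm $i$. Then
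$$\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[n_i(B)]\,\mathrm{KL}(P_i,P_i').$$
Their total variation distance is at most $\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')/2}$. Every event $F$ satisfies $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$.

**Step 1: Part (a).** Take $Q$ with $\nu(Q)\ge\nu^\star$ and $t>0$, and replace $P_i$ by $Q^t$. By Lemma 1, arm $i$ becomes uniquely optimal.

Let $F=\{n_i(B)\ge B/2\}$. Since $\tau>B$, consistency and Markov's inequality give $\mathbb P(F)+\mathbb P'(F^c)=o(B^{\varepsilon-1})$ for every $\varepsilon>0$. Thus
$$\liminf_{B\to\infty}\frac{\mathbb E[n_i(B)]}{\log B}\ge\frac1{\mathrm{KL}(P_i,Q)+t}.$$
Optimize over $Q$ and $t$, and use (6) for the two regrets.

**Step 2: Part (b).** Let $P^{(p)}$ put mass $p$ on $(\mathbf 0,1)$ and mass $1-p$ on $z^\circ$. For $1/(2V)\le p\le1/V$, its hypervolume is $(1-p)^D\ge1/e$ and its mean cost is at most $2\lambda$. Hence $\nu(P^{(p)})\ge1/(6\lambda)$, and
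$$-\frac d{dp}\log\nu(P^{(p)})=\frac D{1-p}+\frac{1-\lambda}{\lambda+p(1-\lambda)}\ge\frac V2 .$$

For $0<\theta\le1/2$, put $p_0=1/V$ and $p_1=(1-\theta)/V$. Then
$$\Delta:=\nu(P^{(p_1)})-\nu(P^{(p_0)})\ge\frac\theta{12\lambda},\qquad \mathrm{KL}(P^{(p_0)},P^{(p_1)})\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le\frac{4\theta^2}V .$$
Give one arm the law $P^{(p_1)}$ and all others the law $P^{(p_0)}$. Each suboptimal arm has $\mathcal I_i\le576\lambda^2\Delta^2/V$ and $\mu_i^c\ge\lambda$. Since $\Delta\to0$ as $\theta\to0$, this proves (b).

**Step 3: Part (c).** Take $\theta=\frac1{16}\min\{1,\sqrt{KV\lambda/B}\}$. When all arms have law $P^{(p_0)}$, some arm $j$ receives expected total cost at most $(B+1)/K$. It is therefore pulled at most $2B/(K\lambda)$ times in expectation.

Change its law to $P^{(p_1)}$. The divergence between the two history laws is at most $1/32$, so their total variation distance is at most $1/8$. In the new instance, the expected cost spent on $j$ is at most
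$$(B+1)(1/K+1/8)\le3B/4\qquad(B\ge5).$$
Consequently,
$$\mathcal R_B\ge\frac{\Delta B}4\ge\frac\Psi{768},\qquad \sum_i\Delta_i\mathbb E[n_i(B)]\ge\frac{\mathcal R_B}{2\lambda}\ge\frac\Psi{1536\lambda}.$$
Since $\Psi\ge\sqrt B/\lambda$, the additive errors in (6) are at most half of these bounds once $B$ exceeds a universal constant. ∎
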